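\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EL}{\mathcal{L}}

\title{Online General-Sum Games and Security Levels in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online saddle point problem, two players act jointly in an arbitrary sequence of zero-sum games and must match the value of the summed game. Equivalently, each must earn her security (maximin) level in that game. We ask how much of this guarantee survives in general-sum games with $n$ players. For payoffs in $[0,1]$ and a horizon $T$ that is at least polynomially large, we show that the best factor within which all security levels can be met, up to an additive $\sqrt T$, is $\Theta(\min\{n,\sqrt{n\log T}\})$. The algorithm combines Nash welfare maximization with a weighted random dictatorship. The lower bound is a game in which players compete for a token by predicting Nature's moves. We also determine two limits exactly. With an additive $o(T)$ term, the optimal factor is $n$ when the action sets are large, and it tends to $d$ when there are many players with $d$ actions each. Finally, among convex restrictions on the payoff vectors, factor $1$ is attainable precisely when the game reduces to a zero-sum game between two teams.
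\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns joint play in a sequence of games chosen by Nature. Rivera Cardoso, Wang and Xu \cite{cwx} introduced the two-player zero-sum case as the \emph{online saddle point} problem. The players pick $(x_t,y_t)$ together, a convex-concave payoff $\EL_t$ is then revealed, and performance is measured by
\[
\mathsf{SP}\text{-}\mathsf{Regret}(T)=\Bigl|\sum_{t=1}^T\EL_t(x_t,y_t)-\min_x\max_y\sum_{t=1}^T\EL_t(x,y)\Bigr|.
\]
They showed that this can be kept at $\tilde O(\sqrt T)$, however the games change. Each side of the absolute value is a promise to one player: she earns at least what she could guarantee herself in the aggregate game. This promise makes sense in every game, and we ask whether it can still be kept.

Formally, there are $n\ge2$ players with finite action sets $A_1,\dots,A_n$. Let $A=\prod_iA_i$ and $N=|A|$. In round $t$, an algorithm chooses a distribution $p_t\in\Delta(A)$ over action profiles, after which Nature reveals payoff functions $u_t^1,\dots,u_t^n:A\to[0,1]$. We extend functions linearly to distributions. Player $i$'s aggregate payoff function, cumulative payoff and \emph{security level in hindsight} are
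\[
U^i_t=\sum_{s=1}^tu^i_s,\qquad P^i_t=\sum_{s=1}^tu^i_s(p_s),\qquad v^i_t=\max_{x\in\Delta(A_i)}\min_{a_{-i}}U^i_t(x,a_{-i}).
\]
An algorithm is \emph{$(\rho,R)$-secure} if, on every sequence of games,
\begin{equation}\label{eq:secure}
v^i_T\le\rho P^i_T+R\qquad\text{for every player }i.
\end{equation}
For two players with $u^1_t=1-\EL_t$ and $u^2_t=\EL_t$, the quantity $\max_i(v^i_T-P^i_T)$ is the SP-Regret. Hence $\rho=1$ is attainable in that case with $R=\tilde O(\sqrt T)$.

If the games were known in advance, each player could use her maximin strategy for the aggregate game, and \eqref{eq:secure} would hold with $\rho=1$ and $R=0$. Any loss is therefore caused by not knowing the future. Minimizing individual-regret does not help. It compares a player's payoff with her best response to the others' \emph{changing} actions, which can be far below $v^i_T$ (see \S\ref{sec:relation}).

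There are two elementary baselines.
\begin{itemize}
\item \emph{Random dictatorship.} Each player runs a no-regret algorithm over all of $A$, and a uniformly random player picks the profile. Since $v_T^i\le\max_aU^i_T(a)$, the standard bound for exponential weights \cite[Theorem 2.2]{cbl} makes this $(n,\sqrt{T\ln N/2})$-secure.
\item \emph{Uniform play.} If $|A_i|\le d$, the uniform distribution on $A_i$ dominates $1/d$ times any mixed strategy. Playing uniformly is therefore $(d,0)$-secure when all players have at most $d$ actions.
\end{itemize}

\subsection{Main Contributions}

Our main result determines the optimal factor up to a constant. We give an algorithm, \textsf{NW-WD} (Nash Welfare with Weighted Dictatorship), that guarantees
\[
v^i_T\le O\bigl(\sqrt{n\log T}\bigr)\,(P^i_T+1+\ln N)
\]
for all players at once (Theorem~\ref{thm:upper}). For horizons polynomial in $n$, this improves on random dictatorship almost quadratically. We then prove a lower bound that matches in both $n$ and $T$ (Theorem~\ref{thm:lower}). With additive term $\sqrt T$, the optimal factor is $\Theta(\min\{n,\sqrt{n\log T}\})$ (Corollary~\ref{cor:main}).

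Next, we show that each baseline is exactly optimal in a limit. No algorithm achieves a fixed $\rho<n$ with $R=o(T)$ on all action sets (Theorem~\ref{thm:n}). In particular, the optimal factor for bimatrix games is exactly $2$. With $d$ actions per player, the optimal factor tends to $d$ as the number of players grows (Theorem~\ref{thm:d}).

Finally, we identify what makes the result of \cite{cwx} possible. If all payoff vectors lie in a known convex set, then factor $1$ is attainable with $R=o(T)$ if and only if that set has dimension at most one (Theorem~\ref{thm:dim}).

\section{Literature Review}

SP-Regret was introduced in \cite{cwx} and studied for matrix games in \cite{cawx}. Both papers prove that it cannot be sublinear together with both players' individual-regrets. Zhang et al.\ \cite{zzlz} and Vyas and Bullins \cite{vb} study alternative measures, still for two-player zero-sum games. Work on changing general-sum games \cite{dmsv,apfs,cgl} compares play with equilibria of the \emph{stage} games, and its guarantees require the games to vary slowly or rarely. Tossou et al.\ \cite{tdrh} use maximin values as a baseline for learning in one fixed two-player game. Mannor et al.\ \cite{mps} study vector payoffs with targets that depend on the average game, and show that the best target in hindsight is in general out of reach. We know of no earlier treatment of \eqref{eq:secure} outside the zero-sum case, and of no guarantee for it better than the two baselines.

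The closest techniques come from online fair allocation, where the current values are seen before the decision is made. Banerjee et al.\ \cite{bggj} show that, without predictions, the trivial $O(n)$ competitive ratio for Nash welfare cannot be improved. Logarithmic ratios are possible with predictions \cite{bggj,bghjms} or when values have bounded range \cite{abj,hlsw}. Our Lemma~\ref{lem:average} adapts the telescoping argument for greedy Nash welfare maximization from this literature (see e.g.\ \cite{hlsw}), with Hedge \cite{fs} in place of the greedy step. Splitting each decision between two rules, and using geometrically growing payoffs in lower bounds, also appear there.

Nash welfare alone does not solve our problem. Suppose that player 1 has two actions, one paying only her and the other paying everyone else. The Nash welfare optimum gives her a $1/n$ fraction of her security level, even though the game never changes. Our additions are the weighted dictatorship, which turns a guarantee on average into one for each player, and the lower bound constructions. One of these uses the classical fact that random codes are list decodable \cite{elias}.

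\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. An algorithm is a map from past games to $p_t$. Further randomization does not help against a fixed sequence, since $p_t$ can be replaced by its expectation. Our lower bounds construct a fixed sequence for each such map, so they also apply to the expected payoffs of randomized algorithms against an oblivious adversary.

\begin{lemma}\label{lem:security}
Security levels have the following properties.
\begin{enumerate}
\item[(a)] $v_0^i=0$, and $0\le v^i_t-v^i_s\le\max_{a}\bigl(U^i_t(a)-U^i_s(a)\bigr)$ for $s\le t$.
\item[(b)] For each $t$ there is $p\in\Delta(A)$ with $U^i_t(p)\ge v^i_t$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maximin value is monotone in the payoff function and commutes with adding a constant, which gives (a). For (b), take the product of the players' maximin strategies.
\end{proof}

Given gain functions $g_t:A\to[0,1]$, \textsf{Hedge} plays $q_t(a)\propto\exp(\sum_{s<t}g_s(a))$. We use the following form of its standard guarantee \cite{fs}.

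\begin{lemma}\label{lem:hedge}
For every $t$ and $a\in A$, we have $\sum_{s\le t}g_s(a)\le2\sum_{s\le t}g_s(q_s)+\ln N$.
\end{lemma}
\begin{proof}
Let $\Phi_t=\sum_a\exp(\sum_{s\le t}g_s(a))$, so that $\Phi_0=N$. Since $e^x\le1+2x$ on $[0,1]$, we have $\Phi_t\le\Phi_{t-1}e^{2g_t(q_t)}$. Iterate, bound $\Phi_t$ below by one of its terms, and take logarithms.
\end{proof}

\section{Online General-Sum Games}

\subsection{The Upper Bound}

Algorithm~\ref{alg} mixes two rules. The first pursues the Nash welfare, weighting each player by the inverse of her wealth $W^i$. Wealth is an initial credit $b$ plus the payoff that this rule has produced for her. The second rule appoints a dictator, with probability proportional to the ratio of her security level to her wealth.

\begin{algorithm}[tbh]
\caption{Nash Welfare with Weighted Dictatorship (\textsf{NW-WD})}\label{alg}
\begin{algorithmic}
\STATE {\bfseries input:} $b\ge\max\{1,\ln N\}$
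\STATE Start copies $\mathsf H_0,\mathsf H_1,\dots,\mathsf H_n$ of \textsf{Hedge} on $A$, and set $W^i_0\gets b$ for all $i$
\FOR{$t=1,2,\dots$}
\STATE Obtain $q_t$ from $\mathsf H_0$, and $r^i_t$ from $\mathsf H_i$ for $i\in[n]$
\STATE Choose $\pi_t\in\Delta([n])$ with $\pi^i_t\propto v^i_{t-1}/W^i_{t-1}$ (uniform if all these ratios are zero)
\STATE Play $p_t=\frac12q_t+\frac12\sum_i\pi^i_tr^i_t$ and observe $u^1_t,\dots,u^n_t$
\STATE Give the gain $g_t=\frac bn\sum_iu^i_t/W^i_{t-1}$ to $\mathsf H_0$, and the gain $\pi^i_tu^i_t$ to $\mathsf H_i$
\STATE Set $W^i_t\gets W^i_{t-1}+u^i_t(q_t)$ and compute $v^i_t$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All gains lie in $[0,1]$, because $W^i_t\ge b$. The algorithm does not need to know $T$.

\begin{theorem}\label{thm:upper}
Let $B=n\bigl(1+2\log_2(1+T/b)\bigr)$. On every sequence of games, \textsf{NW-WD} guarantees
\[
v^i_T\le\sqrt{8B}\,(P^i_T+b)\qquad\text{for every player }i.
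\]
\end{theorem}

The proof rests on two lemmas. The first shows that the ratios $v^i/W^i$ sum to at most $B$, so a player with ratio $\theta$ has dictatorship weight at least $\theta/B$. The second shows that while her security level doubles, she collects a fraction of order $\theta/B$ of the increase. The two rules thus give her fractions of order $1/\theta$ and $\theta/B$ of her security level, and one of these is at least $1/\sqrt B$.

\begin{lemma}\label{lem:average}
For $0\le t\le T$, we have $\sum_{i=1}^nv^i_t/W^i_t\le B$.
\end{lemma}
\begin{proof}
The number $x=u^i_s(q_s)/W^i_{s-1}$ lies in $[0,1]$, so $x\le\log_2(1+x)=\log_2(W^i_s/W^i_{s-1})$. Summing over $s$ and $i$ gives
\[
\sum_{s\le t}g_s(q_s)\le\frac bn\sum_i\log_2\frac{W^i_t}{b}\le b\log_2(1+T/b).
\]
Wealth is nondecreasing, so Lemma~\ref{lem:hedge} yields, for every profile $a$,
\[
\sum_i\frac{U^i_t(a)}{W^i_t}\le\frac nb\sum_{s\le t}g_s(a)\le\frac nb\bigl(2b\log_2(1+T/b)+\ln N\bigr)\le B.
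\]
Now average over the distribution in Lemma~\ref{lem:security}(b).
\end{proof}

\begin{lemma}\label{lem:dictator}
Let $D^i=\sum_{t\le T}\pi^i_tu^i_t(r^i_t)$. Then $(v^i_T)^2\le1+4BW^i_T(2D^i+b)$.
\end{lemma}
\begin{proof}
We drop the index $i$. By Lemma~\ref{lem:security}(a), $v_t$ starts at zero and rises in steps of size at most one. Hence there is $\tau\in\{0,\dots,T\}$ with $|v_\tau-v_T/2|\le1/2$. For $\tau<t\le T$, Lemma~\ref{lem:average} gives
\[
\pi_t\ge\frac{v_{t-1}}{BW_{t-1}}\ge\frac{v_\tau}{BW_T}.
\]
Therefore
\begin{align*}
2D+b&\ge\max_a\sum_{t=1}^T\pi_tu_t(a)&&\text{by Lemma~\ref{lem:hedge}}\\
&\ge\frac{v_\tau}{BW_T}\max_a\sum_{t=\tau+1}^Tu_t(a)&&\text{since payoffs are nonnegative}\\
&\ge\frac{v_\tau(v_T-v_\tau)}{BW_T}&&\text{by Lemma~\ref{lem:security}(a).}
\end{align*}
Finally, $v_\tau(v_T-v_\tau)=v_T^2/4-(v_\tau-v_T/2)^2\ge(v_T^2-1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
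By the definition of $p_t$, we have $2P^i_T=W^i_T-b+D^i$. Lemma~\ref{lem:dictator} and the inequality $4xy\le(x+y)^2$ give
\[
(v^i_T)^2\le1+2B\,(W^i_T+D^i+b/2)^2=1+2B\,(2P^i_T+3b/2)^2.
\]
Thus $v^i_T\le1+\sqrt{2B}\,(2P^i_T+3b/2)$. Since $B\ge2$ and $b\ge1$, we have $1\le\sqrt{2B}\,b/2$, and the theorem follows.
\end{proof}

\begin{remark}[Other benchmarks]
The proof uses the numbers $v^i_t$ only through Lemma~\ref{lem:security}. It therefore applies to the larger minmax levels of the folk theorem \cite{fm}, in which the opponents first choose independent mixed strategies and player $i$ then responds. For these levels, part (b) holds with $p$ a Nash equilibrium of the aggregate game.
\end{remark}

\begin{remark}[Realized payoffs]
Suppose that $a_t\sim p_t$ is played and that $u_t$ may depend on $a_1,\dots,a_{t-1}$. Theorem~\ref{thm:upper} holds on every sample path. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(u^i_s(p_s)/2-u^i_s(a_s))$ is a supermartingale. With probability at least $1-\delta$, we therefore have $P^i_T\le2\sum_tu^i_t(a_t)+2\ln(n/\delta)$ for all $i$.
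\end{remark}

\begin{remark}[Computation]
A round takes $O(nN)$ operations and one linear program per player. This is polynomial in the size of the payoff table that Nature reveals.
\end{remark}

\subsection{A Matching Lower Bound}

Both the $\sqrt n$ and the $\sqrt{\log T}$ in Theorem~\ref{thm:upper} are necessary.

\begin{theorem}\label{thm:lower}
Let each of $n\ge2$ players have $n^n$ actions, and let $R\ge1$ and $T\ge4enR$. Every $(\rho,R)$-secure algorithm has
\[
\rho>\frac1{12}\min\Bigl\{n,\sqrt{n\ln\frac{T}{4nR}}\Bigr\}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $T\ge n^{12}$. In the worst case over action sets with $\ln N\le T^{1/4}$, the optimal factor of a $(\rho,\sqrt T)$-secure algorithm is $\rho=\Theta(\min\{n,\sqrt{n\ln T}\})$, with absolute constants.
\end{corollary}
\begin{proof}
Take $b=T^{1/4}\ge n^3\ge4n$. If $\sqrt{8B}\le2n$, use \textsf{NW-WD}, whose additive term is then at most $2nb\le\sqrt T$. Otherwise use random dictatorship with \textsf{Hedge}, which is $(2n,\ln N)$-secure by Lemma~\ref{lem:hedge}. Conversely, the action sets of Theorem~\ref{thm:lower} have $\ln N=n^2\ln n\le T^{1/4}$, and $R=\sqrt T$ gives $T/(4nR)\ge T^{1/4}>e$.
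\end{proof}

We first describe the idea behind Theorem~\ref{thm:lower}. Nature marks $K$ poorly paid players, one after another. It must give each of them a high security level, although no profile will pay two players in the same round. To do this, it lets each action be a prediction of the marked sequence, and passes a token among the players. If the holder of the token predicts the next marked player, that player is paid just before she is marked. Otherwise she takes the token, and the last holder is paid at the end. A marked player who predicts perfectly is paid in one of these two ways, whatever the others do. The algorithm, however, must spread the early payments over about $n$ players and the final payment over $K$ players.

\subsection{Proof of the Lower Bound}\label{sec:token}

Set
\[
m=\ln\frac T{4nR}\ge1,\qquad\mu=\min\{n,\sqrt{nm}\},\qquad K=\lceil\mu/2\rceil,\qquad\ell=\lfloor T/n\rfloor.
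\]
Then $\mu/2\le K\le\mu$, $K\le\lceil n/2\rceil\le n-1$ and $\ell>T/(2n)$. Define the prizes $\sigma_k=e^{-m(K-k)/K}\in(e^{-m},1]$ for $k\in[K]$. Identify $A_i$ with $[n]^n$, and write $a_i(k)$ for the $k$-th entry of player $i$'s action.

Nature will choose distinct marked players $w_1,\dots,w_K$. For each profile $a$, define the \emph{holders} by $h_0(a)=1$ and
\[
h_k(a)=\begin{cases}h_{k-1}(a)&\text{if }a_{h_{k-1}(a)}(k)=w_k,\\ w_k&\text{otherwise.}\end{cases}
\]
Thus $h_k(a)$ is determined by the single profile $a$ and by $w_1,\dots,w_k$. The sequence consists of $K+1$ phases, each repeating one game for $\ell$ rounds. All payoffs not listed below are zero, including those in leftover rounds.
\begin{itemize}
\item \emph{Phase $k\le K$.} At profile $a$, the predicted player $a_{h_{k-1}(a)}(k)$ receives $\sigma_k$, unless she is one of $w_1,\dots,w_{k-1}$. After the phase, Nature lets $w_k$ be an unmarked player with the smallest cumulative payoff.
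\item \emph{Phase $K+1$.} At profile $a$, if $h_K(a)=w_k$ for some $k$, then $w_k$ receives $\sigma_k$.
\end{itemize}
The game in phase $k$ depends only on $w_1,\dots,w_{k-1}$, so the construction is well defined.

\begin{lemma}\label{lem:high}
For every $k\in[K]$, we have $v^{w_k}_T\ge\ell\sigma_k$.
\end{lemma}
\begin{proof}
Let $w_k$ play an action that begins with $(w_1,\dots,w_K)$, and let $a$ be any profile containing this action. If $a_{h_{k-1}(a)}(k)=w_k$, she receives $\sigma_k$ throughout phase $k$. Otherwise $h_k(a)=w_k$. Her later predictions are all correct, so $h_K(a)=w_k$, and she receives $\sigma_k$ throughout phase $K+1$.
\end{proof}

\begin{lemma}\label{lem:low}
For some $k\in[K]$, we have $P^{w_k}_T\le6\ell\sigma_k/\mu$.
\end{lemma}
\begin{proof}
Every profile pays at most one player per round. The total payoff of all players in the first $k$ phases is therefore at most
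\[
\ell\sum_{j\le k}\sigma_j\le\frac{\ell\sigma_k}{1-e^{-m/K}}\le\ell\sigma_k\Bigl(1+\frac Km\Bigr).
\]
Player $w_k$ is the poorest of $n-k+1\ge n/2$ unmarked players, so she has at most a $2/n$ fraction of this total. She receives nothing in phases $k+1,\dots,K$.

The $K$ events $\{a:h_K(a)=w_k\}$ are disjoint. One of them has probability at most $1/K$ under $p_t$, on average over the last phase. For that $k$,
\[
P^{w_k}_T\le\ell\sigma_k\Bigl(\frac2n+\frac{2K}{nm}+\frac1K\Bigr).
\]
Each of the three terms is at most $2/\mu$, because $n\ge\mu$, $nm\ge\mu^2$ and $\mu/2\le K\le\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\rho\le\mu/12$, and take $k$ from Lemma~\ref{lem:low}. With Lemma~\ref{lem:high}, we obtain
\[
v^{w_k}_T-\rho P^{w_k}_T\ge\frac{\ell\sigma_k}2>\frac{Te^{-m}}{4n}=R,
\]
which contradicts \eqref{eq:secure}.
\end{proof}

The payoffs in these games sum to at most one. Adding a player who receives the remainder shows that the same bound holds for constant-sum games with $n+1$ players.

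\section{Exact Optimality of the Baselines}

\subsection{Long Horizons}

By Corollary~\ref{cor:main}, random dictatorship is optimal up to a constant once $T$ is exponential in $n$. As $T\to\infty$, even the constant cannot be improved.

\begin{theorem}\label{thm:n}
For every $n\ge2$ and $0\le\rho<n$, there are action sets and a constant $c>0$ such that, for all large $T$, every $(\rho,R)$-secure algorithm has $R\ge cT$.
\end{theorem}

The proof puts the players on $n$ nested time scales. At most one player wins each round, but each player can guarantee to win almost every round of an epoch on her own scale.

\begin{proof}
Choose an integer $k>n$ so large that
\[
\gamma=1-\frac nk-\rho\Bigl(\frac1n+\frac1{k-1}\Bigr)>0.
\]
Let $S=k^{n-1}$ and $T\ge S$. Form $S$ consecutive slots of $\lfloor T/S\rfloor$ rounds, labeled by the strings $z\in[k]^{n-1}$ in lexicographic order. Leftover rounds have zero payoffs. Let $A_i=[k]^{i-1}$, so that player 1 has only the empty string. An \emph{epoch} of player $i$ is the interval of slots with a given prefix in $A_i$. All her epochs have the same length.

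Player $i$ \emph{wins} slot $z$ at profile $a$ if $a_i$ is a prefix of $z$ and no action $a_j$ with $j>i$ begins with $z_1\cdots z_i$. We need two facts.
\begin{enumerate}
\item[(i)] At most one player wins. If $j$ wins and $i<j$, then $a_j$ begins with $z_1\cdots z_i$, so $i$ does not win.
\item[(ii)] By playing the prefix of an epoch, player $i$ wins at least a $1-n/k$ fraction of its slots against any $a_{-i}$. Indeed, each $j>i$ rules out at most one value of $z_i$.
\end{enumerate}
During her $\kappa$-th epoch, a player receives $k^{\kappa-S}\le1$ per round when she wins, and zero otherwise.

Run the algorithm on this sequence. By (i), some player $i$ wins with average probability at most $1/n$, and hence does so within one of her epochs. Let that epoch have $\lambda$ rounds and prize $\sigma$. Replace all later games by zero, which does not alter play up to the end of the epoch. Her earlier epochs pay at most $\lambda\sigma/(k-1)$ in total. Together with (ii), this gives
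\[
P^i_T\le\lambda\sigma\Bigl(\frac1n+\frac1{k-1}\Bigr),\qquad v^i_T\ge\lambda\sigma\Bigl(1-\frac nk\Bigr).
\]
Hence $R\ge\gamma\lambda\sigma\ge\gamma k^{-S}T/(2S)$.
\end{proof}

\subsection{Many Players with Few Actions}

The preceding lower bounds use large action sets. We now show that with small action sets and enough players, nothing improves on uniform play.

\begin{theorem}\label{thm:d}
For all integers $d,K\ge2$, there is $n_0=O(K^7\ln d\,\ln(Kd))$ with the following property. If $n\ge n_0$ players have $d$ actions each, then every $(\rho,R)$-secure algorithm satisfies
\[
R\ge\Bigl\lfloor\frac T{K+1}\Bigr\rfloor\Bigl(1-\rho\Bigl(\frac1d+\frac3K\Bigr)\Bigr).
\]
\end{theorem}

Letting $K\to\infty$, the optimal factor with $R=o(T)$ tends to $d$ as $n\to\infty$. Taking $K=d$, it is at least $d/4$ with $\tilde O(d^7)$ players. Polynomial growth in $n$ thus persists when each player has at most $n$ actions.

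The proof replaces each player of \S\ref{sec:token} by a team, whose members spell out a prediction one symbol each. A member must be protected against her own teammates, so we encode predictions with a list-decodable code. Set
\[
L=\lceil K^2\ln d\rceil,\qquad M=K^2L+K,\qquad\nu=\lceil K^3\ln M\rceil,\qquad n_0=M\nu.
\]

\begin{lemma}\label{lem:code}
There is a map $\phi:[M]^K\to[d]^\nu$ such that, for every $y\in[d]^\nu$, the list
\[
\Lambda(y)=\{z\in[M]^K:\phi(z)\text{ and }y\text{ agree in at least }(1/d+1/K)\nu\text{ positions}\}
\]
has at most $L$ elements.
\end{lemma}
\begin{proof}
Choose the words $\phi(z)$ independently and uniformly. By Hoeffding's inequality, $\Pr[z\in\Lambda(y)]\le e^{-2\nu/K^2}$. Since $M^K\le e^{\nu/K^2}$, the probability that some list has more than $L$ elements is at most
\[
d^\nu\bigl(M^Ke^{-2\nu/K^2}\bigr)^{L+1}\le\exp\bigl(\nu\ln d-\nu(L+1)/K^2\bigr)<1.\qedhere
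\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
Form $M$ teams of $\nu$ players, and write $y_j(a)\in[d]^\nu$ for the actions of team $j$ in profile $a$. Nature marks distinct teams $w_1,\dots,w_K$. Let $h_0(a)=1$, and define the predicted teams and the holders by
\[
F_k(a)=\bigl\{z_k:z\in\Lambda\bigl(y_{h_{k-1}(a)}(a)\bigr)\bigr\},\qquad
h_k(a)=\begin{cases}h_{k-1}(a)&\text{if }w_k\in F_k(a),\\ w_k&\text{otherwise.}\end{cases}
\]
There are $K+1$ phases of $\ell=\lfloor T/(K+1)\rfloor$ rounds, and unlisted payoffs are zero. In phase $k\le K$, every member of an unmarked team in $F_k(a)$ receives $1$. Nature then lets $w_k$ be an unmarked team with the smallest cumulative payoff. Let $w=(w_1,\dots,w_K)$. In the last phase, a member of a marked team $j$ receives $1$ if at least one of the following holds:
\begin{enumerate}
\item[(i)] $j=h_K(a)$;
\item[(ii)] she plays her own symbol of $\phi(w)$, but $w\notin\Lambda(y_j(a))$.
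\end{enumerate}

Suppose that a member of team $w_k$ plays her symbol of $\phi(w)$. If $w$ is not on her team's list, she is paid by (ii). If it is, then either her team is paid in phase $k$, or it takes the token, keeps it, and is paid by (i). Every member of a marked team therefore has security level at least $\ell$.

Before the last phase, at most $L$ teams are paid per round, and each $w_k$ is the poorest of more than $K^2L$ teams. Each of its members earns at most $K\ell L/(K^2L)=\ell/K$ in these phases. In the last phase, at any profile, (i) pays at most a $1/K$ fraction of the members of marked teams. By the definition of $\Lambda$, (ii) pays at most a $1/d+1/K$ fraction of them. Some member of a marked team thus has $P^i_T\le\ell(1/d+3/K)$, and \eqref{eq:secure} gives the claim.
\end{proof}

\section{Relationship with SP-Regret and Individual-regret}\label{sec:relation}

The zero-sum assumption confines the payoff vector $(u^1_t(a),\dots,u^n_t(a))$ to a line. No other kind of convex restriction permits factor $1$.

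\begin{theorem}\label{thm:dim}
Let $C\subseteq[0,1]^n$ be nonempty, compact and convex, and require all payoff vectors to lie in $C$. There are $(1,o(T))$-secure algorithms for all finite action sets if and only if $C$ is a point or a line segment.
\end{theorem}

In particular, factor $1$ is impossible for three-player constant-sum games. It is also impossible for two-player games whose payoff sums are only known to lie within a fixed $\varepsilon>0$ of one.

\begin{proof}
Suppose that $C=\{\alpha+x\beta:x\in[0,1]\}$, and write $u^i_t=\alpha_i+\beta_i\EL_t$ with $\EL_t:A\to[0,1]$. Let $J=\{i:\beta_i>0\}$. View $\EL_t$ as a matrix game in which team $J$ maximizes and the remaining players minimize, where an empty team has one action. Let $V$ be the value of $\sum_t\EL_t$. The optimal strategy of the team opposing player $i$ shows that $v^i_T\le\alpha_iT+\beta_iV$. Hence $v^i_T-P^i_T$ is at most $|\beta_i|$ times the SP-Regret. For matrices of fixed size with entries in $[-1,1]$, the algorithm \textsf{OMG-RFTL} has SP-Regret $O(\sqrt T\ln T)$ \cite[Theorem 3]{cwx}.

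Now suppose that $C$ has dimension at least two. Its projection onto some two coordinates, say the first two, has nonempty interior and contains a square $(\alpha_1,\alpha_2)+[0,s]^2$ with $s>0$. Fix a preimage in $C$ for each point of the square. Given any two-player game $(u^1,u^2)$, add $n-2$ players with one action each, and use the preimage of $(\alpha_1+su^1(a),\alpha_2+su^2(a))$ as the payoff vector. This multiplies $v^i_T-P^i_T$ by $s$ for $i=1,2$. A $(1,o(T))$-secure algorithm for $C$ would thus give one for all two-player games, contradicting Theorem~\ref{thm:n}.
\end{proof}

In zero-sum games, sublinear individual-regrets rule out factor $1$ \cite[Theorem 6]{cwx}. In general-sum games, they rule out every finite factor.

\begin{proposition}
Let player 1 have one action and player 2 have actions $\{0,1\}$. Let $T$ be even and $1\le r\le T$. If an algorithm guarantees $\max_aU^2_T(a)-P^2_T\le r$ on every sequence, then on some sequence $v^1_T=T/2$ and $P^1_T\le\frac52\sqrt{rT}$.
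\end{proposition}
\begin{proof}
Let $\delta=\sqrt{r/T}$. In the first half, actions $0$ and $1$ give the payoff vectors $(0,\delta)$ and $(1,0)$. In the second half, they give $(1,0)$ and $(0,1)$. Then $v^1_T=T/2$. Also $P^1_T=x+y$, where $x$ is the total weight on action $1$ in the first half and $y$ is the total weight on action $0$ in the second. The second half could have had zero payoffs, so the regret bound forces $\delta x\le r$. On the actual sequence, $P^2_T\le\delta T/2+T/2-y$ and $U_T^2(1)=T/2$, so $y\le r+\delta T/2$. Adding the two bounds proves the claim.
\end{proof}

\begin{remark}[Equilibrium payoffs]
In zero-sum games, security levels coincide with Nash equilibrium payoffs, so one could try to generalize SP-Regret using the latter. That benchmark allows essentially no improvement on random dictatorship, even at short horizons. Let player 1 choose $j\in\{2,\dots,n\}$, and let the others have one action each. For $T/2$ rounds, action $j$ pays $1$ to player $j$. Some player $j^*$ earns at most $T/(2(n-1))$. In the remaining rounds, only player 1 is paid, and only for choosing $j^*$. The unique equilibrium of the aggregate game gives $j^*$ the payoff $T/2$, which is at least $n-1$ times what she earned.
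\end{remark}

\section{Conclusion}

We extended the online saddle point problem to general-sum games by asking that every player earn her security level in the aggregate game. Among convex restrictions on payoff vectors, the exact guarantee is confined to games that reduce to two-team zero-sum games. In general, the optimal approximation factor is $\Theta(\min\{n,\sqrt{n\log T}\})$, and it becomes exactly $n$ in the limit of long horizons.

Our tight bound is a worst case over action sets. When the horizon and the number of actions per player are both polynomial in $n$, Theorems~\ref{thm:upper} and~\ref{thm:d} place the optimal factor between $n^{1/7}$ and $n^{1/2}$, up to logarithms. The correct exponent in that regime remains open.

\begin{thebibliography}{99}

\bibitem{apfs} I.~Anagnostides, I.~Panageas, G.~Farina, and T.~Sandholm. On the convergence of no-regret learning dynamics in time-varying games. arXiv:2301.11241, 2023.

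\bibitem{abj} Y.~Azar, N.~Buchbinder, and K.~Jain. How to allocate goods in an online market? In \emph{European Symposium on Algorithms}, 2010.

\bibitem{bggj} S.~Banerjee, V.~Gkatzelis, A.~Gorokh, and B.~Jin. Online Nash social welfare maximization with predictions. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2022.

\bibitem{bghjms} S.~Banerjee, V.~Gkatzelis, S.~Hossain, B.~Jin, E.~Micha, and N.~Shah. Proportionally fair online allocation of public goods with predictions. arXiv:2209.15305, 2022.

\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{cgl} L.~Crippa, Y.~Gur, and B.~Light. Equilibria under dynamic benchmark consistency in non-stationary multi-agent systems. arXiv:2501.11897, 2025.

\bibitem{dmsv} B.~Duvocelle, P.~Mertikopoulos, M.~Staudigl, and D.~Vermeulen. Multi-agent online learning in time-varying games. arXiv:1809.03066, 2018.

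\bibitem{elias} P.~Elias. Error-correcting codes for list decoding. \emph{IEEE Transactions on Information Theory}, 37(1):5--12, 1991.

\bibitem{fs} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{fm} D.~Fudenberg and E.~Maskin. The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica}, 54(3):533--554, 1986.

\bibitem{hlsw} Z.~Huang, M.~Li, X.~Shu, and T.~Wei. Online Nash welfare maximization without predictions. arXiv:2211.03077, 2022.

\bibitem{mps} S.~Mannor, V.~Perchet, and G.~Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043, 2014.

\bibitem{cawx} A.~Rivera Cardoso, J.~Abernethy, H.~Wang, and H.~Xu. Competing against Nash equilibria in adversarially changing zero-sum games. In \emph{International Conference on Machine Learning}, 2019.

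\bibitem{cwx} A.~Rivera Cardoso, H.~Wang, and H.~Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301, 2018.

\bibitem{tdrh} A.~Tossou, C.~Dimitrakakis, J.~Rzepecki, and K.~Hofmann. Near-optimal online egalitarian learning in general sum repeated matrix games. arXiv:1906.01609, 2019.

\bibitem{vb} A.~Vyas and B.~Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.

\bibitem{zzlz} M.~Zhang, P.~Zhao, H.~Luo, and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. In \emph{International Conference on Machine Learning}, 2022.

\end{thebibliography}
\end{document}
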